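# Learning Hidden Rules Without Embarrassing Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

A mistake is embarrassing if a simple rule would have avoided it. We ask how many examples are needed to avoid such mistakes when the rule is hidden. Its vote is not a feature, but an unknown linear probe of norm $b$ reads it from the input with mean squared error $\sigma$. Where the rule abstains, the labels are arbitrary. With unlimited computation, $\tilde O(b^2/\epsilon)$ examples reduce the probability of an embarrassing mistake to $O(\sigma)+\epsilon$. We give a polynomial-time algorithm that does so with $\tilde O(b^3/\epsilon)$ examples, in any dimension and under any distribution. The exponent $3$ is optimal under a standard hypothesis on planted constraint satisfaction. The main tool is an online inequality for cubic forms, which extends the $n^{3/2}$ threshold for 3-XOR to arbitrary, adaptively chosen vectors.

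## 1 Introduction

Users forgive a classifier for failing on hard inputs more readily than for failing on easy ones. Cohen, Daniely, Globerson and Elidan (2019) modeled this with *rules-first classifiers*. There, $k$ features each force the label when present, and a linear classifier of norm $B$ handles the other examples. Their greedy algorithm scans the coordinates for rules and, after boosting, learns from $\tilde O((kB+B^2)/\epsilon)$ examples.

The scan requires a rule to be a coordinate. Consider sentiment analysis with sentence embeddings in place of word counts. No coordinate indicates the word "terrible". There may still be a direction that reads about $+1$ on plain praise, about $-1$ on plain abuse, and about $0$ on everything else. The learner is told neither the direction nor which sentences are plain, and the remaining sentences may be impossible to classify. How soon can it be right on the plain ones?

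The obvious statistics fail. Let $f(x)$ be the reading and $y$ the label. If the rule fires on a fraction $\rho$ of the data, a bias of about $\rho$ elsewhere can cancel the correlation $\mathbb E[yf]$. If the rule votes for both labels, $\mathbb E[yf^2]$ can vanish too. The third moment $\mathbb E[yf^3]$ survives, but cubic forms are hard to optimize.

We show that an efficient online learner can nevertheless control the third moment of its own mistakes, in all directions at once. This gives a sample complexity that is cubic in the norm of the probe, whereas the statistical optimum is quadratic. We then give evidence that no efficient algorithm has a smaller exponent.

## 2 Preliminaries

Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathbb B^d\times\{\pm1\}$, where $\mathbb B^d$ is the Euclidean unit ball. Vector norms are Euclidean, and matrix norms are spectral unless marked otherwise. For a classifier $h$ and a set $R$, let
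$$\mathrm{Err}_R(h)=\Pr[h(x)\ne y,\ x\in R].$$
We write $\mathrm{Err}(h)$ when $R$ is the whole ball.

**Potential-Based Learners:** A *potential* is a function $\Phi$ on lists of examples such that, for every list $S$ and point $x$,
$$\tfrac12\,\Phi(S,(x,+1))+\tfrac12\,\Phi(S,(x,-1))\le\Phi(S).$$
Its online learner keeps the list $S$ of its past mistakes. Given $x$, it predicts the label $y$ for which $\Phi(S,(x,y))$ is larger. A mistake appends the other label, so $\Phi(S)\le\Phi(\emptyset)$ at all times.

We will build potentials from the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3 and Lemma 4.3). For symmetric matrices $H$ and $W$,
$$\tfrac12\sum_{y=\pm1}\operatorname{tr}\exp\left(H+yW-W^2/2\right)\le\operatorname{tr}\exp(H).\tag{1}$$

**From Mistakes to Error:** Given $m$ independent examples, we run an online learner through them and return the majority vote $h$ of the $m$ predictors it used. The next lemma is standard.

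**Lemma 1.** *Fix a set $R$, and let $E$ be the number of online mistakes in $R$. With probability at least $1-\delta$,*
$$\mathrm{Err}_R(h)\le 4\,(E+\ln(1/\delta))/m.$$
*Also, if $\ell(x,y)\in[0,9]$ has mean at most $\sigma$, then with probability at least $1-\delta$ its sum over the sample is at most $2\sigma m+9\ln(1/\delta)$.*

*Proof.* A variable $U\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\mu/2-U}\le1$ and $\mathbb Ee^{U-2\mu}\le1$. Apply the first inequality in each round, conditionally on the past, to the indicator that the current predictor $h_i$ errs in $R$. Markov's inequality gives $\frac12\sum_i\mathrm{Err}_R(h_i)\le E+\ln(1/\delta)$ with probability at least $1-\delta$. When $h$ errs, at least half of the $h_i$ err, which proves the first claim. For the second, apply the other inequality to $\ell/9$. ∎

## 3 The Hidden Rule Learning Problem

We identify a rule with the set on which it fires. Throughout, $b\ge1$.

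**Definition 1.** A set $R$ is a *$(b,\sigma)$-rule* for $\mathcal D$ if there is a vector $v$, called its *probe*, such that $\|v\|\le b$, $|\langle v,x\rangle|\le2$ almost surely, and
$$\mathbb E\big(\langle v,x\rangle-y\,\mathbf 1_R(x)\big)^2\le\sigma .$$
It is a *one-label* rule if $y$ is constant on $R$.

A rule of Cohen et al. whose feature takes the values $0$ and $1/b$ is a one-label $(b,0)$-rule, and it remains one after any rotation. The definition also admits soft rules, which they left for future work. A vote that is read exactly but is wrong with probability $\nu$ gives $\sigma=4\nu$.

The learner sees only labeled examples. Its goal is to make $\mathrm{Err}_R(h)$, the probability of an embarrassing mistake, small for every rule $R$. We prove the following, omitting logarithmic factors.

- Error $O(\sigma)+\epsilon$ on a rule has sample complexity $b^2/\epsilon$.
- An efficient algorithm reaches this error with $b^3/\epsilon$ examples, and with $b^2/\epsilon$ for one-label rules. It need not know $b$ or $\sigma$.
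- The same algorithm attains the rate $(kB+B^2)/\epsilon$ of Cohen et al. for $(O(1),0)$-rules, in an unknown basis.
- Linear classifiers cannot guarantee error $o(\sqrt\sigma)$. Under a planted CSP hypothesis, neither can any efficient algorithm that uses $b^{3-\alpha}$ examples, for a constant $\alpha>0$.

The online analysis concerns only the learner's mistakes, which we denote $(x_1,y_1),\dots,(x_M,y_M)$, with $M\le m$. For a set $R$ and a vector $v$, write
$$f_t=\langle v,x_t\rangle,\qquad s_t=\mathbf 1_R(x_t),\qquad E=\sum_t s_t,\qquad D=\sum_t(y_tf_t-s_t)^2 .$$
By Lemma 1, an online bound $E=O(D+\Lambda)$ implies that, with probability at least $1-\delta$,
$$\mathrm{Err}_R(h)=O\left(\sigma+\frac{\Lambda+\log(2/\delta)}m\right).\tag{2}$$

## 4 Sample Complexity

We first ignore computation. The following benchmark combines sleeping experts (Freund et al., 1997) with a Gaussian prior, as in PAC-Bayesian margin bounds (McAllester, 2003).

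**Theorem 1.** *There is a learner that satisfies (2) with $\Lambda=b^2\log m$ for each $(b,\sigma)$-rule.*

*Proof.* Let $\tau=\sqrt{2\ln(4m)}$ and $\psi(a)=\operatorname{sign}(a)\mathbf 1[|a|>2\tau]$. Use the potential
$$\Phi=\mathbb E_{g\sim N(0,I)}\prod_t\left(1+\tfrac12y_t\,\psi(\langle g,x_t\rangle)\right),$$
which starts at $1$.

The set $K=\{\xi:|\langle\xi,x_t\rangle|<\tau\text{ for all }t\}$ has Gaussian measure at least $1/2$. It is symmetric, so its translate $4\tau v+K$ has measure at least $\frac12e^{-8\tau^2b^2}$.

For $g$ in this translate, $y_t\psi(\langle g,x_t\rangle)=s_t$ whenever $|y_tf_t-s_t|\le1/4$. At most $16D$ indices violate this condition. Hence
$$1\ge\Phi\ge\tfrac12e^{-8\tau^2b^2}(3/2)^E\,3^{-16D},$$
and $E=O(D+b^2\log m)$. ∎

The dependence on $b$ is optimal. For any labeling of $\lfloor b^2\rfloor$ orthonormal vectors, the whole set is a $(b,0)$-rule. The usual VC lower bound therefore gives $\Omega(b^2/\epsilon)$.

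## 5 Efficient Algorithms

The potential above is a high-dimensional integral. We now replace it by traces of matrix exponentials.

### 5.1 An Efficient Third-Moment Algorithm

The algorithm represents its mistakes, followed by the current point, in Gram–Schmidt coordinates. This does not change the coordinates of earlier points, so we may assume that $x_t\in\mathbb R^m$. In the analysis, a probe is replaced by its projection onto the span of the mistakes.

A *test* is a sequence of symmetric matrices $W_t$, where $W_t$ is determined by $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$.

---

**The CubicRule Algorithm**

1. For each power of two $\eta\in[1/(2m),1]$, start from $A_0=[\,I\ \ 0\,]\in\mathbb R^{m\times2m}$ and define
$$\phi_t=\sqrt\eta\,A_{t-1}^\top x_t,\qquad A_t=(I-\eta x_tx_t^\top)A_{t-1}+\sqrt\eta\,x_te_{m+t}^\top,$$
$$K_t=\sum_{j<t}y_j\langle\phi_j,\phi_t\rangle\,\phi_j\phi_j^\top,\qquad \Sigma_t=2I-\sum_{j\le t}\phi_j\phi_j^\top,\qquad p_t=K_t\Sigma_t\phi_t .$$
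Form the two tests
$$X_t=\phi_tp_t^\top+p_t\phi_t^\top,\qquad Y_t=K_t\otimes\phi_t\phi_t^\top .$$

2. Add the three tests $x_tx_t^\top$, $-x_tx_t^\top$ and $\begin{pmatrix}0&x_t\\x_t^\top&0\end{pmatrix}$.

3. Run the online learner of
$$\Phi=\sum_{W}\sum_\theta\operatorname{tr}\exp\Big(\sum_t\big(\theta y_tW_t-\tfrac12\theta^2W_t^2\big)\Big),$$
where $W$ ranges over the tests and $\theta$ over the powers of two in $[1/(16m),m^2]$.

---

By (1), $\Phi$ is a potential. It has $O(\log^2m)$ terms, each involving a matrix of order at most $4m^2$. Thus $L=\ln\Phi(\emptyset)$ satisfies $1\le L=O(\log m)$, and the running time is $\mathrm{poly}(m,d)$. Comparing the two values of $\Phi$ up to additive error $1$ is enough, since this only replaces $\Phi(\emptyset)$ by $\Phi(\emptyset)+m$.

Because $\Phi\le e^L$, every matrix being exponentiated has largest eigenvalue at most $L$. So for every test $W$, every $\theta$ in the grid, every $n\le M$ and every vector $z$,
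$$\sum_{t\le n}y_t\,z^\top W_tz\le\frac\theta2\sum_{t\le n}\|W_tz\|^2+\frac L\theta\|z\|^2 .\tag{3}$$
This is the only property of the predictions that we use.

**Theorem 2.** *CubicRule satisfies (2) with $\Lambda=b^3\log m$ for each $(b,\sigma)$-rule, and with $\Lambda=b^2\log m$ for each one-label $(b,\sigma)$-rule.*

The first claim follows from an inequality that assumes nothing about the labels.

**Theorem 3.** *On every sequence of $m$ examples, the mistakes of CubicRule satisfy*
$$\sum_ty_t\langle v,x_t\rangle^3\le18\sqrt{L\,b^3\sum_t\langle v,x_t\rangle^2}$$
*simultaneously for all $b\ge1$ and all $v$ with $\|v\|\le b$ and $\max_t|\langle v,x_t\rangle|\le1$.*

The proof has three steps. The map $x_t\mapsto\phi_t$ whitens the data online and preserves every linear function exactly. The test $X$ then bounds the variance term that (3) produces for $Y$. Finally, $Y$ bounds the cubic form. In the next two lemmas, $\eta$ is any of the values in step 1.

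**Lemma 2.** *We have $\|\phi_t\|^2\le\eta$ and $\sum_t\phi_t\phi_t^\top\preceq I$. Moreover, for any $v$, the vector*
$$z_v=(v/\sqrt\eta,\ f_1,\dots,f_M,0,\dots,0)\in\mathbb R^{2m}$$
*satisfies $\langle z_v,\phi_t\rangle=f_t$ for all $t$.*

*Proof.* Since $A_{t-1}e_{m+t}=0$, induction gives
$$A_tA_t^\top\preceq(I-\eta x_tx_t^\top)^2+\eta x_tx_t^\top\preceq I .$$
Hence $\|\phi_t\|^2\le\eta$.

For any $z$, put $w_t=A_tz$ and $a_t=\langle z,\phi_t\rangle=\sqrt\eta\langle w_{t-1},x_t\rangle$. Then
$$w_t=w_{t-1}+\sqrt\eta\,(z_{m+t}-a_t)\,x_t .$$
Using $\eta\|x_t\|^2\le1$, we get
$$\|w_t\|^2-\|w_{t-1}\|^2\le2(z_{m+t}-a_t)a_t+(z_{m+t}-a_t)^2=z_{m+t}^2-a_t^2 .$$
Summing yields $\sum_ta_t^2\le\|z\|^2$.

For $z=z_v$, the same recursion shows by induction that $w_t=v/\sqrt\eta$ and $a_t=f_t$. ∎

**Lemma 3.** *For every $z$, $\ \sum_t\|K_tz\|^2\le36\,\eta^2L\,\|z\|^2$.*

*Proof.* Let $Q_t(z)=\sum_{j\le t}y_j\langle z,\phi_j\rangle\phi_j\phi_j^\top$. This matrix is linear in $z$, and
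$$K_t=Q_{t-1}(\phi_t),\qquad K_tz=Q_{t-1}(z)\phi_t .$$
Define
$$N_n(z)=\operatorname{tr}\big(Q_n(z)\Sigma_nQ_n(z)\big)+\sum_{t\le n}\|K_tz\|^2,$$
and let $N$ be its maximum over $n\le M$ and unit vectors $z$. Lemma 2 gives $I\preceq\Sigma_n\preceq2I$, so it suffices to prove $N\le36\eta^2L$.

Fix a unit vector $z$. Write $Q_t=Q_t(z)$ and $a_t=\langle z,\phi_t\rangle$, so that $\sum_ta_t^2\le1$. Substituting $Q_t=Q_{t-1}+y_ta_t\phi_t\phi_t^\top$ and $\Sigma_t=\Sigma_{t-1}-\phi_t\phi_t^\top$ gives
$$\operatorname{tr}(Q_t\Sigma_tQ_t)=\operatorname{tr}(Q_{t-1}\Sigma_{t-1}Q_{t-1})-\|K_tz\|^2+2y_ta_t\langle p_t,z\rangle+a_t^2\|\phi_t\|^2\,\phi_t^\top\Sigma_t\phi_t .$$
The third term equals $y_tz^\top X_tz$, and the last is at most $2\eta^2a_t^2$. Therefore
$$N_n(z)\le\sum_{t\le n}y_tz^\top X_tz+2\eta^2 .\tag{4}$$

Next we bound the variance term of $X$ by $N$ itself. Since $\Sigma_n\succeq I$, we have $\|Q_n(z')\|_F^2\le N\|z'\|^2$ for all $n$ and $z'$. In particular $\|K_t\|\le\sqrt{\eta N}$. Together with $\|\Sigma_t\phi_t\|\le2\sqrt\eta$, this gives
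$$\|p_t\|\le2\eta\sqrt N,\qquad|\langle p_t,z\rangle|\le2\sqrt\eta\,\|K_tz\| .$$
As $X_tz=\langle p_t,z\rangle\phi_t+a_tp_t$,
$$\sum_{t\le n}\|X_tz\|^2\le\sum_{t\le n}\left(8\eta^2\|K_tz\|^2+8\eta^2Na_t^2\right)\le16\eta^2N .$$
Apply (3) to the sum in (4), with $\theta=1/(16\eta^2)$, and maximize over $n$ and $z$. We obtain $N\le N/2+16\eta^2L+2\eta^2$, so $N\le36\eta^2L$. ∎

*Proof of Theorem 3.* Let $F=\sum_tf_t^2\le m$. If $F\le b^2$, the left side is at most $F\le b\sqrt F$ and we are done.

Otherwise take the power of two $\eta\in(b^2/(2F),\,b^2/F]$, and let $z=z_v$. Then $\|z\|^2\le b^2/\eta+F\le3F$. Put $g=\sum_ty_tf_t^2\phi_t$. By Lemma 2,
$$\sum_ty_tf_t^3=\langle z,g\rangle\le\sqrt{3F}\,\|g\| .\tag{5}$$

Let $u=z\otimes z$. Then $u^\top Y_tu=f_t^2\sum_{j<t}y_jf_j^2\langle\phi_j,\phi_t\rangle$, so
$$\|g\|^2=2\sum_ty_t\,u^\top Y_tu+\sum_tf_t^4\|\phi_t\|^2 .$$
The last sum is at most $\eta F\le b^2$.

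For the first sum, note that $\|u\|^2\le9F^2$ and $Y_tu=K_tz\otimes f_t\phi_t$. Since $|f_t|\le1$, Lemma 3 gives
$$\sum_t\|Y_tu\|^2\le\eta\sum_t\|K_tz\|^2\le108\,\eta^3LF\le108\,Lb^6/F^2 .$$
The grid contains $\theta=cF^2/b^3$ for some $c\in(1/4,1/2]$. For this $\theta$, (3) yields
$$\sum_ty_t\,u^\top Y_tu\le(54c+9/c)\,Lb^3\le49.5\,Lb^3 .$$
Hence $\|g\|^2\le100Lb^3$, and (5) completes the proof because $\sqrt{300}<18$. ∎

*Proof of Theorem 2.* For $r\in[-2,2]$ and $s\in\{0,1\}$,
$$r^3\ge s/4-3(r-s)^2 .$$
This is immediate for $s=0$. For $s=1$, write $r=1+e$ with $e\ge-3$. Then $r^3\ge1+3e\ge\frac14-3e^2$.

Sum this inequality with $r=y_tf_t$ and $s=s_t$. Apply Theorem 3 to $v/2$, and use $\sum_tf_t^2\le2(E+D)$. The result is
$$\frac E4-3D\le72\sqrt{2Lb^3(E+D)}\le\frac{E+D}8+O(Lb^3).$$
Thus $E\le25D+O(Lb^3)$.

Now suppose that $y=+1$ on $R$. Inequality (3) for the test $x_tx_t^\top$, with $\theta=1$ and $z=v$, gives $\sum_t(y_t-\frac12)f_t^2\le Lb^2$. A term with $s_t=1$ equals $f_t^2/2\ge\frac14-\frac12(f_t-1)^2$. Any other term is at least $-\frac32f_t^2$. Hence $E\le6D+4Lb^2$. If $y=-1$ on $R$, use the test $-x_tx_t^\top$. ∎

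These online bounds hold for all rules at once. When a linear classifier explains the remaining examples, they also control the total error.

**Corollary 1.** *Let $R_1,\dots,R_k$ be $(b,\sigma)$-rules, and let $B\ge1$. Suppose that some $w$ with $\|w\|\le B$ has $y\langle w,x\rangle\ge1$ outside their union. With probability at least $1-\delta$, CubicRule achieves*
$$\mathrm{Err}(h)=O\left(kB\sigma+\frac{(B^2+kBb^3)\log(km/\delta)}m\right).$$
*For one-label rules, $b^3$ can be replaced by $b^2$.*

*Proof.* We may assume $B\le m$. Apply (3) to the last test of step 2, with $z=(w/B,1)$ and $\theta\in(1/(2B),1/B]$. This gives
$$\sum_ty_t\langle w,x_t\rangle\le M/2+2B^2L .$$
The left side is at least $M-(B+1)\sum_iE_i$, where $E_i$ counts the mistakes in $R_i$. So $M\le4B^2L+2(B+1)\sum_iE_i$. Insert the bounds on $E_i$ proved above, and apply Lemma 1 with a union bound. ∎

For $b=O(1)$ and $\sigma=0$, this is the rate of Cohen et al., obtained from inner products alone. In particular, it holds for every rotation of the distribution in their Lemma 2. There $b=\sqrt2$, while any linear separator with unit margin has squared norm $\Omega(kB^2)$.

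### 5.2 Theoretical Limitation of Linear Classifiers

The mistakes of the Perceptron satisfy $\|\sum_ty_tx_t\|\le\sqrt m$, and so $E\le b\sqrt m+\sqrt{mD}$. This gives error $O(\sqrt\sigma+b/\sqrt m)$ on a rule. For a learner that outputs a halfspace, no loss, regularizer or sample size removes the term $\sqrt\sigma$.

**Lemma 4.** *Let $n\ge2$ and $\sigma=1/(2n^2)$. There is a distribution with $2n$ one-label $(\sqrt2,\sigma)$-rules such that every affine halfspace has error at least $\sqrt{\sigma/2}$ on one of them.*

*Proof.* Take the uniform distribution on the positive points $(e_j,\mathbf 1/n)/\sqrt2$ and the negative points $(\mathbf 1/n,e_j)/\sqrt2$ in $\mathbb R^{2n}$, for $j\le n$. Each point alone is a $(\sqrt2,\sigma)$-rule, with probe $\sqrt2(e_j,0)$ or $-\sqrt2(0,e_j)$. The two classes have the same mean, so every halfspace misclassifies some point. That point has mass $1/(2n)=\sqrt{\sigma/2}$. ∎

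**Table 1: Guarantees on a $(b,\sigma)$-rule.**

| Method | Efficient | Error on the rule | Examples |
|---|---|---|---|
| Theorem 1 | No | $O(\sigma)+\epsilon$ | $\tilde O(b^2/\epsilon)$ |
| Perceptron | Yes | $O(\sqrt\sigma)+\epsilon$ | $O(b^2/\epsilon^2)$ |
| CubicRule | Yes | $O(\sigma)+\epsilon$ | $\tilde O(b^3/\epsilon)$ |

### 5.3 Hardness

We now show that the cubic cost is needed for any asymptotic improvement on $\sqrt\sigma$, whatever the form of the classifier.

Fix $q\ge3$ and a distribution $\mu$ on $\{\pm1\}^q$. A *constraint* on $n$ variables consists of a uniformly random tuple of distinct indices $i_1,\dots,i_q$, together with signs $c_1,\dots,c_q$.

- In a *random* instance, the signs are uniform.
- In a *planted* instance, a uniform $a\in\{\pm1\}^n$ is drawn once. Each constraint then has $c_l=a_{i_l}\zeta_l$, with a fresh $\zeta\sim\mu$.

**Planted CSP Hypothesis.** *Let $\mu$ be pairwise uniform with full support, and let $\beta>0$. No randomized polynomial-time algorithm, given $n^{3/2-\beta}$ constraints, identifies both planted and random instances with probability at least $2/3$.*

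The hypothesis is supported by statistical query lower bounds (Feldman et al., 2018), and by sum-of-squares lower bounds for the related refutation problem (Kothari et al., 2017). Full support excludes noiseless linear systems, which Gaussian elimination solves.

**Theorem 4.** *Assume the hypothesis. Let $\alpha>0$, and let $\omega(\sigma)=o(\sqrt\sigma)$ as $\sigma\to0$. There is a constant $\sigma>0$ for which no learner has all of the following properties:*

- *given $b$, it uses $O(b^{3-\alpha})\cdot\mathrm{polylog}(d)$ examples;*
- *both the learner and its output $h$ run in time $\mathrm{poly}(b,d)$;*
- *for each $(b,\sigma)$-rule $R$, it achieves $\mathrm{Err}_R(h)\le\omega(\sigma)$ with probability at least $3/4$.*

*Proof.* Take an odd $q$ so large that $\sigma=5/q^2$ satisfies $4\omega(\sigma)+3/q^2\le1/(2q)$.

*The planted distribution.* Let $\mu_0$ give the all-ones vector probability $1/(q+1)$, and otherwise be uniform on the vectors whose coordinates sum to $-1$. Under $\mu_0$, the first three moments of $\sum_l\zeta_l$ are $0$, $q$ and $q(q-1)$. By exchangeability, $\mu_0$ is pairwise uniform and $\mathbb E[\zeta_1\zeta_2\zeta_3]=1/(q-2)$.

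Let $\mu$ draw from the uniform distribution with probability $1/q^2$, and from $\mu_0$ otherwise. It is pairwise uniform, has full support, and satisfies $\kappa:=\mathbb E_\mu[\zeta_1\zeta_2\zeta_3]>0$.

*The hidden rule.* Turn each constraint into an example by drawing a uniform label $y$ and setting
$$x=\frac y{\sqrt q}\sum_lc_le_{i_l}.$$
In a planted instance, let $v=a/\sqrt q$, $f(x)=\langle v,x\rangle$ and $R=\{x:|f(x)|=1\}$. Then $yf=\frac1q\sum_l\zeta_l$ lies in $[-1,1]$. Except with probability $1/q^2$, it equals $1$ or $-1/q$. So $R$ is a $(\sqrt n,\sigma)$-rule.

Suppose that the learner exists, and run it with $b=\sqrt n$. Whenever $yf\in\{1,-1/q\}$, we have
$$yf+1/q=(1+1/q)\mathbf 1_R,$$
and otherwise the two sides differ by at most $2$. Multiply by $h(x)y$ and take expectations. Since $\Pr[R]\ge(1-q^{-2})/(q+1)$, a successful run gives
$$\mathbb E[hf]+\frac{\mathbb E[hy]}q\ge\Big(1+\frac1q\Big)\big(\Pr[R]-2\,\mathrm{Err}_R(h)\big)-\frac2{q^2}\ge\frac1{2q}.$$
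Thus $\mathbb E[hy]\ge1/4$ or $\mathbb E[hf]\ge1/(4q)$.

*The distinguisher.* Let $\hat a_j=\mathbb E[h(x)\operatorname{sign}(x(j))\mid x(j)\ne0]$. Each coordinate is nonzero with probability $q/n$, so in a planted instance
$$\mathbb E[hf]=\frac1n\sum_ja_j\hat a_j .$$
Using $n\log^2n$ fresh constraints, compute estimates $\tilde a_j\in[-1,1]$. With probability $1-o(1)$, they are all within $o(1)$ of the $\hat a_j$. Using $n$ further constraints, estimate the two quantities
$$\mathbb E[hy]\qquad\text{and}\qquad\mathbb E\prod_{l=1}^3c_l\tilde a_{i_l}$$
to within $o(1)$.

In a random instance both quantities are zero, because the signs are uniform and $y$ is independent of $x$. In a planted instance the second equals $\kappa(\frac1n\sum_ja_j\tilde a_j)^3+O(1/n)$. So, with probability at least $3/4-o(1)$, one of the two is at least $\kappa/(4q)^3-o(1)$.

Thresholding at $\kappa/(2(4q)^3)$ distinguishes the two cases. The number of constraints used is at most $n^{3/2-\beta}$ for any $\beta<\min(\alpha,1)/2$ and large $n$. This contradicts the hypothesis. ∎

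Taking $\omega(\sigma)=C\sigma$, for any constant $C$, shows that the exponent $3$ in Theorem 2 is optimal under the hypothesis.

## 6 Related Work

Guarantees on the region where a predictor is active go back to sleeping experts (Freund et al., 1997). They are now studied as multi-group learning (Tosh and Hsu, 2022; Okoroafor, 2026). Those algorithms enumerate the groups or call an ERM oracle, and neither is available for regions defined by unknown probes. Theorem 1 is an application of that line of work.

When $\sigma=0$, low-regret cutting-plane methods apply (Gollapudi et al., 2021). The optimal regret bound of Gupta et al. (2026) yields $O(b\sqrt d)$ mistakes on a rule. Our bound does not depend on $d$, and it tolerates an imperfect probe.

Matrix exponential potentials are well established in online learning (Warmuth, 2007; Hazan et al., 2012; Foster et al., 2018), and our one-label bound uses them directly. Applying them to a cubic form flattened into a matrix gives $b^4$ in place of $b^3$.

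The Cauchy–Schwarz step (5), and the pairing of indices in $Y_t$, come from the refutation of random formulas (Coja-Oghlan et al., 2007; Barak and Moitra, 2016). Abascal et al. (2021) reached the same $n^{3/2}$ threshold for a fixed worst-case hypergraph with random signs. Theorem 3 allows arbitrary vectors chosen adaptively. It also scales with $\sum_t\langle v,x_t\rangle^2$ instead of the number of examples, which is what makes the examples outside the rule harmless. We do not know of an earlier bound with these properties.

The energy inequality in Lemma 2 is the $H^\infty$ property of the least-mean-squares filter (Hassibi et al., 1996). Deriving sample–time trade-offs for linear prediction from random constraint satisfaction follows Daniely et al. (2013).

## 7 Summary

An efficient learner can respect a rule that it is never shown, however hard the rest of the data is. The number of examples is quadratic in the norm of the probe when the rule predicts one label, and cubic when it predicts both. Under the planted CSP hypothesis, the cubic cost is necessary for efficient learners, although it is not needed statistically.

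Two questions remain. Our hardness result uses a small positive $\sigma$, so for exact probes we only know that the best efficient exponent lies between $2$ and $3$. Also, CubicRule exponentiates matrices of order $m^2$, and a much faster version would be needed for practical use.
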